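# A Smooth Minimal Observer for Landmark-Inertial SLAM Can Converge from Every Initial Estimate, but Only by Using Its Unobservable States

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Landmark-Inertial Simultaneous Localisation and Mapping (LI-SLAM), the observable states form a base space, the quotient of the full state space by yaw and translation. Saha, van Goor, Franchi and Banavar gave an almost-globally convergent observer that is minimal, meaning that its only state is the estimate. This paper determines whether "almost" can be removed, for time-invariant, locally Lipschitz observers with all landmarks in view. No minimal observer whose dynamics descend to the base space converges from every initial estimate, even if stability is not required. Ultimately bounded Euclidean auxiliary states do not help. In contrast, an explicit analytic minimal observer that uses its unobservable heading and height converges from every initial estimate. On bounded motions, its asymptotic error is at most proportional to the sensor noise. This observer is not globally asymptotically stable, because one transient can occur arbitrarily late. We show that late transients are unavoidable and find their optimal worst-case duration under a rate limit.

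## 1 Introduction

LI-SLAM asks for a robot's pose and a map of static landmarks, given an Inertial Measurement Unit (IMU) and body-frame measurements of the landmark positions. The heading and origin of the map are unobservable [2]. Following the quotient construction of Mahony and Hamel [3], it is natural to discard these four coordinates and study observers in the remaining *base space*. Saha et al. [1] did so, and obtained almost-global asymptotic stability without the auxiliary gravity state of Boughellaba et al. [4]. Later designs with GNSS aiding [5] or monocular measurements [6] also estimate attitude almost globally.

The restriction to almost-global results is attributed to the obstruction of Bhat and Bernstein [7], which is often quoted as ruling out global attractivity for smooth attitude observers [8, 9]. Global results have instead been obtained with hybrid dynamics [8, 10], or with estimates that leave the rotation group or the sphere [6, 9, 11]. The obstruction, however, concerns attractivity together with stability. It does not decide whether every estimate can converge, or whether such convergence can survive noise.

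In this paper, we answer both questions for time-invariant, locally Lipschitz observers, under the assumption of [1] that all landmarks are always measured.

1. Every ultimately bounded observer on the base space, with any finite number of extra Euclidean states, has an exactly upside-down equilibrium for some stationary robot (Theorem 1).
2. No choice of innovation-based correction makes a minimal observer converge from every initial estimate under every small, vanishing noise (Theorem 2).
3. An analytic minimal observer does have this property on bounded motions (Theorem 3). Its error satisfies a global exponential input-to-state estimate with one extra term, a pulse at a solution-dependent time. It keeps the state space and linear cost of [1], and the same linearised error dynamics at its stable equilibrium.
4. Suppose that there is no noise, the initial translation errors are bounded, and the attitude correction is limited to $\bar\omega$. Over minimal observers, the infimum of the worst-case time spent with tilt error above $\theta_0$ is exactly $2(\pi-\theta_0)/\bar\omega$ (Theorems 2 and 3).
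5. Without noise, a minimal observer can have any two of global convergence, convergence of the map frame, and stability of every correct estimate. It cannot have all three (Theorems 2–4 and [1]).

To our knowledge, Theorem 3 gives the first smooth LI-SLAM observer with attitude estimate in $\mathbf{SO}(3)$ that converges from every initial condition.

Several ingredients are borrowed. The translational corrections and Lemma 1 come from [1]. An unstable equilibrium that represents the correct attitude is familiar from quaternion unwinding [7]. That mechanism is unavailable here, since the sphere has no nontrivial connected cover. Wang and Tayebi [12] rotate an attitude error through an auxiliary angle, which they reset by jumps. Robustness relative to several equilibria is studied in [13]. Items 1 and 2 of Theorem 2 adapt the classical homotopy argument [7], and item 4 uses the idea of chain recurrence [14]. Theorem 4 exploits the known failure of such arguments for non-compact attractors [15].

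Section 2 fixes notation and Section 3 defines the observer classes. Section 4 proves the lower bounds, and Section 5 gives the constructions. Section 6 works through an example.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\mathbb S^2$ for the unit sphere, and $a^\times b=a\times b$. The rotation through $\gamma$ about the first axis is $R_1(\gamma)=\exp(\gamma\mathbf e_1^\times)$. The Euler characteristic is denoted by $\chi$, so that $\chi(\mathbb S^2)=2$ and $\chi(\mathbf{SO}(3))=0$. The constant $C$ may change from line to line.

We use two standard topological facts.

- A continuous self-map of $\mathbf{SO}(3)$ that is homotopic to the identity has degree one, and is therefore onto.
- Let $\mathcal D$ be a compact submanifold of full dimension, possibly with boundary, in a manifold $\mathcal P$. A continuous map $G:\mathcal D\to\mathcal P$ without fixed points on $\partial\mathcal D$ has an integer *fixed point index* [16]. The index is invariant under homotopies without boundary fixed points, and it is zero if $G$ has no fixed point. If $G(\mathcal D)\subset\operatorname{int}\mathcal D$, it equals the Lefschetz number of $G:\mathcal D\to\mathcal D$.

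## 3 Problem Description

### 3.1 Dynamics and Measurements

The state $X=(R,v,x,p_1,\dots,p_n)$, with $n\ge1$, lies in the total space $\mathcal T=\mathbf{SO}(3)\times(\mathbb R^3)^{n+2}$. It satisfies

$$
\dot R=R\Omega^\times,\qquad \dot v=Ra+g\mathbf e_3,\qquad \dot x=v,\qquad \dot p_i=0,\qquad y_i=R^\top(p_i-x). \tag{1}
$$

A solution of (1) is called a *motion*. With $Y=(y_1\ \cdots\ y_n)$, the sensors report

$$
u=(\Omega^m,a^m,Y^m)=(\Omega,a,Y)+\nu,\qquad \nu=(\nu_\Omega,\nu_a,\nu_Y).
$$

Inputs and noise are piecewise continuous. We measure the noise by

$$
d=|\nu_a|+|\nu_Y|+(1+|v|+|Y|)\,|\nu_\Omega| .
$$

A motion is *bounded* if $v$ and $Y$ are bounded, in which case $d$ is comparable to $|\nu|$.

### 3.2 Invariance and Estimation Error

As in [1], the observable states are given by the projection

$$
\pi(X)=(R^\top\mathbf e_3,\ R^\top v,\ Y)\in\mathcal M=\mathbb S^2\times(\mathbb R^3)^{n+1}.
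$$

For an estimate $\hat X\in\mathcal T$, let $Q=\hat RR^\top$ and $\hat y_i=\hat R^\top(\hat p_i-\hat x)$, and define

$$
\eta_e=Q\mathbf e_3,\quad w=Qv-\hat v,\quad z_i=\hat R(y_i-\hat y_i),\quad \varepsilon=|\eta_e-\mathbf e_3|+|w|+\sum_i|z_i| . \tag{2}
$$

Then $\varepsilon$ is the sum of the distances between the components of $\pi(\hat X)$ and $\pi(X)$. An estimate is *correct* if $\varepsilon=0$.

The tilt error is $\theta=\arccos(\mathbf e_3^\top\eta_e)$. For $\theta_0\in(0,\pi)$, let $J(\theta_0)$ be the Lebesgue measure of $\{t\ge0:\theta(t)>\theta_0\}$.

Let $\hat p_c=\frac1n\sum_i\hat p_i$, and call $(Q,\hat p_c)$ the *frame*. For fixed $X$, the map $\hat X\mapsto(Q,w,z_1,\dots,z_n,\hat p_c)$ is a diffeomorphism. When $\varepsilon\to0$, the frame converges exactly when the total space error of [1] converges to a constant.

### 3.3 Minimal Observers

A *minimal observer* is a time-invariant differential equation for $\hat X\in\mathcal T$ that is locally Lipschitz in $(\hat X,u)$ and whose solutions exist for all $t\ge0$. Any such equation can be written as

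$$
\begin{aligned}
\dot{\hat R}&=\hat R(\Omega^m)^\times+\omega^\times\hat R, &
\dot{\hat v}&=\hat Ra^m+g\mathbf e_3+\omega\times\hat v+\Delta_v,\\
\dot{\hat x}&=\hat v+\omega\times\hat x+\Delta_x, &
\dot{\hat p}_i&=\omega\times\hat p_i+\Delta_i,
\end{aligned} \tag{3}
$$

with corrections $\omega,\Delta_v,\Delta_x,\Delta_i$ depending on $(\hat X,u)$. Since $\dot Q=(\omega+\hat R\nu_\Omega)^\times Q$, differentiating (2) gives

$$
\begin{aligned}
\dot\eta_e&=\omega\times\eta_e+O(d),\\
\dot w&=\omega\times w+g(\eta_e-\mathbf e_3)-\Delta_v+O(d),\\
\dot z_i&=\omega\times z_i-w+\Delta_x-\Delta_i+O(d).
\end{aligned} \tag{4}
$$

The observer *descends to the base space* if $\frac{\mathrm d}{\mathrm dt}\pi(\hat X)$ depends only on $\pi(\hat X)$ and $u$. It is *innovation-based* if its corrections depend only on the innovations

$$
\sigma_i=\hat R(y_i^m-\hat y_i),\qquad i=1,\dots,n,
$$

and vanish when these are all zero. The observer of [1] has both properties.

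We consider three requirements on the noise-free solutions, each imposed for every motion.

- **(G) Global convergence.** Every solution has $\varepsilon\to0$.
- **(F) Frame convergence.** The frame converges along every solution with $\varepsilon\to0$.
- **(S) Stability.** For each $\varepsilon_0>0$, every correct initial estimate has a neighbourhood from which $\varepsilon(t)<\varepsilon_0$ for all $t\ge0$.

Theorem 1 of [1] provides (F) and (S).

## 4 Limits on Observer Design

The first theorem allows observers of any finite dimension and assumes no stability. Fix $Y_0\in\mathbb R^{3\times n}$. A stationary robot with $R^\top\mathbf e_3=\eta$ and body-frame landmarks $Y_0$ produces the constant signal $u_\eta=(0,-g\eta,Y_0)$.

**Theorem 1.** *Let $\mathcal K$ be a compact manifold without boundary with $\chi(\mathcal K)\neq0$, and let $j\ge0$. Consider an observer*

$$
\dot\zeta=\Psi(\zeta,u),\qquad \hat\eta=h(\zeta,u)\in\mathbb S^2,\qquad \zeta\in\mathcal K\times\mathbb R^j,
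$$

*where $\Psi$ is locally Lipschitz, $h$ is continuous, and both are defined for all $(\zeta,u)$. Suppose that it is ultimately bounded: all solutions driven by the signals $u_\eta$, $\eta\in\mathbb S^2$, exist for $t\geq0$ and eventually remain in one common compact set. Then, for some $\eta$, the observer driven by $u_\eta$ has an equilibrium at which $\hat\eta=-\eta$.*

*Proof.* Let $\varphi_t^\eta$ be the flow under $u_\eta$. On $\mathcal P=\mathbb S^2\times\mathcal K\times\mathbb R^j$, put $\Phi_t(\eta,\zeta)=(\eta,\varphi^\eta_t(\zeta))$. Choose a relatively compact open set $\mathcal U$ in which every orbit eventually remains.

By continuity and compactness, there is a $T$ such that each orbit starting in $\overline{\mathcal U}$ visits $\mathcal U$ at some time in $[1,T]$. Hence $\mathcal A=\Phi_{[0,T]}(\overline{\mathcal U})$ is compact and forward invariant. It contains every periodic orbit. The same compactness argument shows that $\Phi_t$ maps any given compact set into $\mathcal A$ for all large $t$.

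Choose a closed ball $B\subset\mathbb R^j$ such that $\mathcal D=\mathbb S^2\times\mathcal K\times B$ contains $\mathcal A$ in its interior. Define $G_t:\mathcal D\to\mathcal P$ by

$$
G_t(\eta,\zeta)=\big(-h(\zeta,u_\eta),\ \varphi_t^\eta(\zeta)\big).
$$

For $t>0$, a fixed point of $G_t$ is a periodic point of $\Phi$, so it lies in $\mathcal A$. The index of $G_t$ is therefore independent of $t>0$.

For large $t$ we have $G_t(\mathcal D)\subset\operatorname{int}\mathcal D$, so the index is a Lefschetz number. Compose $G_t$ with the radial retraction of $\mathbb R^j$ onto $B$, decrease $t$ to zero, and then shrink the second argument of $h$ linearly to zero. This is a homotopy of self-maps of $\mathcal D$ ending at

$$
(\eta,\zeta)\mapsto(-h(\zeta,0),\zeta).
$$

The last map retracts $\mathcal D$ onto a graph homeomorphic to $\mathcal K\times B$. Its Lefschetz number is thus $\chi(\mathcal K)\ne0$.

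Consequently $G_t$ has a fixed point for every $t>0$. Take fixed points $(\eta_l,\zeta_l)$ for times $t_l\to0$, and pass to a subsequence with limit $(\eta,\zeta)$. Then $h(\zeta,u_\eta)=-\eta$. For any $t>0$, the point $\zeta_l$ is fixed by $\varphi^{\eta_l}_{\lfloor t/t_l\rfloor t_l}$. Taking limits gives $\varphi_t^\eta(\zeta)=\zeta$. ∎

With $\mathcal K=\mathbb S^2$, the theorem covers base space observers augmented by ultimately bounded gravity, bias or gain states. It also covers ultimately bounded minimal observers that are equivariant under yaw alone, since $(\hat R^\top\mathbf e_3,\hat R^\top\hat v,\hat R^\top\hat x,\hat R^\top\hat p_i)$ then obeys a closed equation. It does not cover the total space, because $\chi(\mathbf{SO}(3))=0$. The next theorem gives the limits that remain there.

**Theorem 2.** *Consider any minimal observer.*

1. *For every motion and every $T\ge0$, some noise-free solution with $w(0)=z_i(0)=0$ has $\theta(T)=\pi$. If $|\omega|\le\bar\omega$, some such solution has $J(\theta_0)\ge2(\pi-\theta_0)/\bar\omega$.*
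2. *Properties (G), (F) and (S) do not all hold.*
3. *If the observer descends to the base space, then (G) fails for some stationary robot.*
4. *If the observer is innovation-based, then for every $\nu_0>0$ there are a stationary robot, an initial estimate, and noise with $\sup|\nu|\le\nu_0$ and $\nu(t)\to0$, such that $\varepsilon\not\to0$.*

*Proof.* **Proof of item 1):** Consider the compact family of initial estimates

$$
\hat R=\hat R_0\in\mathbf{SO}(3),\qquad \hat v=\hat R_0R^\top v,\qquad\hat x=0,\qquad\hat p_i=\hat R_0y_i. \tag{5}
$$

Each has $w=z_i=0$. The map $\hat R_0\mapsto\hat R(T)$ is homotopic to the identity and hence onto, so some solution has $\theta(T)=\pi$.

If $|\omega|\le\bar\omega$, then $\theta$ is $\bar\omega$-Lipschitz in time. Taking $T=(\pi-\theta_0)/\bar\omega$ gives $\theta>\theta_0$ on $(0,2T)$.

**Proof of item 2):** For a stationary robot the observer is autonomous. By (G) and (F), each solution converges to a correct estimate. By (S), it enters an open set from which $\varepsilon<1$ forever. By continuous dependence and compactness, all solutions from (5) have done so by a common time $T$. This contradicts item 1, since $\theta=\pi$ implies $\varepsilon\ge2$.

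**Proof of item 3):** The induced equation on $\mathcal M$ is locally Lipschitz, because $\pi$ has smooth local sections. Suppose that (G) holds for stationary robots. Then each solution driven by $u_\eta$ converges to $(\eta,0,Y_0)$, so the equation is ultimately bounded. Theorem 1 gives an equilibrium with $\hat R^\top\mathbf e_3=-\eta$, a contradiction.

**Proof of item 4):** Without noise, $\sigma_i=z_i$. Thus (4) is an autonomous system for $e=(\eta_e,w,z_1,\dots,z_n)$ that does not depend on the motion or the map. We may assume that all its solutions have $\varepsilon\to0$, since otherwise zero noise proves the claim.

Given $\delta>0$, compactness gives a time by which every solution from (5) has visited $\{\varepsilon<\delta\}$. Apply item 1 with a larger time. It follows that some error with $\varepsilon<\delta$ later reaches $\theta=\pi$. Choose such an error $e^j$ for each $\delta_j=2^{-j}\delta_0$, where $0<\delta_0\le1$.

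Let the robot rest at $R=I_3$, $x=0$, so that $\eta_e=\hat R\mathbf e_3$ and $w=-\hat v$. We construct the sensor signal in stages. Stage $j$ starts with error $e^j$ relative to a trial map $Y^j$, where $Y^0$ is arbitrary.

First supply the exact signals for $Y^j$, until $\theta$ has reached $\pi$ and $\varepsilon$ has fallen below $\delta_j$ again.

Next, for one unit of time, supply $Y^m=\hat Y=(\hat y_1\ \cdots\ \hat y_n)$, so that all corrections vanish. Use the IMU signals to turn $\hat R$ uniformly through an angle $O(\delta_j)$ and to move $\hat v$ linearly, until $(\eta_e,w)$ agrees with $e^{j+1}$. This requires

$$
\Omega^m=O(\delta_j),\qquad a^m=\hat R^\top(\dot{\hat v}-g\mathbf e_3)=-g\mathbf e_3+O(\delta_j),
$$

and it changes $\hat Y$ by $O(\delta_j(1+|Y^j|))$.

Finally, set $y_i^{j+1}=\hat y_i+\hat R^\top z_i^{j+1}$, where $z_i^{j+1}$ is the corresponding component of $e^{j+1}$. The error relative to $Y^{j+1}$ is then $e^{j+1}$, and the next stage begins.

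We have $|Y^{j+1}-Y^j|\le C\delta_j(1+|Y^j|)$. Hence the trial maps are bounded and converge to some $Y^\infty$, with $|Y^j-Y^\infty|\le C\delta_j$. Here $C$ is independent of $j$ and $\delta_0$. Take $Y^\infty$ as the true map. The noise during stage $j$ is at most $C\delta_j$, each stage lasts at least one unit of time, and $\theta$ reaches $\pi$ in every stage. Choosing $\delta_0$ small completes the proof. ∎

## 5 Observer Design

### 5.1 Observer Architecture

We retain the translational corrections of [1], leave the attitude correction free, and add a common translation of the robot and the map. Choose $k_p,k_v>0$ and $k_p+nk_x>0$, and put

$$
c_x=\frac g{nk_v},\qquad c_v=(k_p+nk_x)c_x,\qquad\sigma=\sum_i\sigma_i,\qquad m=\mathbf e_3-\frac{k_v}g\sigma,\qquad s=\mathbf e_3^\top\hat p_c .
$$

The scalar $s$ is the height of the estimated map, in any fixed unit of length. It is an unobservable coordinate of $\hat X$, so using it adds no state.

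Given smooth functions $\omega(m,s)\in\mathbb R^3$ and $\tau(m,s)\in\mathbb R$, define

$$
\begin{aligned}
\Delta_v&=-k_v\sigma-c_v\,\omega\times\mathbf e_3, &
\Delta_x&=-k_x\sigma-c_x\,\omega\times\mathbf e_3+b,\\
\Delta_i&=k_p\sigma_i+b, &
b&=\tau\mathbf e_3-\omega\times\hat p_c-\tfrac{k_p}n\sigma .
\end{aligned} \tag{6}
$$

Then $\dot{\hat p}_c=\tau\mathbf e_3$ and $\dot s=\tau$. Evaluating (3) and (6) takes $O(n)$ operations. The observer of [1] is obtained by replacing $b$ with zero and taking $\omega=k\,m\times\mathbf e_3$, where $k=k_Rg/k_v$.

The translational error of [1] is the matrix $W=(\bar w\ \bar z_1\ \cdots\ \bar z_n)$ with columns

$$
\bar w=w-c_v(\eta_e-\mathbf e_3),\qquad\bar z_i=z_i+c_x(\eta_e-\mathbf e_3).
$$

**Lemma 1.** *There are $C,\lambda_0>0$, independent of $\omega$, $\tau$ and the motion, such that*

$$
|W(t)|+|m(t)-\eta_e(t)|\le C\Big(\varepsilon(0)e^{-\lambda_0t}+\sup_{[0,t]}d\Big).
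$$

*If $|\tau|/(1+|s|)$ is bounded, then solutions exist for all $t\ge0$.*

*Proof.* Substitute (6) into (4) and use $\sigma_i=z_i+O(d)$. This gives

$$
\begin{aligned}
\dot{\bar w}&=\omega\times\bar w+k_v\textstyle\sum_j\bar z_j+O(d),\\
\dot{\bar z}_i&=\omega\times\bar z_i-\bar w-k_x\textstyle\sum_j\bar z_j-k_p\bar z_i+O(d).
\end{aligned} \tag{7}
$$

Let $\dot U=\omega^\times U$ with $U(0)=I_3$. Multiplication by the rotation $U^\top$ removes the cross products and leaves a constant linear system. Its characteristic polynomial in each coordinate is

$$
(\varsigma+k_p)^{n-1}\big(\varsigma^2+(k_p+nk_x)\varsigma+nk_v\big),
$$

which is Hurwitz. This bounds $W$. The remaining bound follows from

$$
m-\eta_e=-\frac1{nc_x}\sum_i\bar z_i+O(d). \tag{8}
$$

Under the growth condition on $\tau$, both $W$ and $\hat p_c$ are bounded on bounded time intervals, and so is $\hat X$. ∎

Thus $m$ is an asymptotically exact measurement of $\eta_e$, whatever attitude correction is applied.

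We next need a flow on the sphere whose source can be placed anywhere except at its sink. For $\beta\in(0,\pi]$, let $r=R_1(-\beta)\mathbf e_3$ and $\rho=|r-\mathbf e_3|=2\sin(\beta/2)$. For $\xi\in\mathbb R^3$, write $l_0=|\xi-\mathbf e_3|$ and $l_1=|\xi-r|$, and define

$$
f_\beta(\xi)=\frac k{\rho^2}\,\xi\times(l_1^2\mathbf e_3-l_0^2r),\qquad
\phi(\xi)=\frac{l_0^2}{l_0^2+l_1^2},\qquad
\vartheta(\xi)=2\arctan\frac{l_0}{l_1}, \tag{9}
$$

where $k>0$ and $\vartheta(r)=\pi$. On $\mathbb S^2$ one has $l_0\le2\vartheta$ and $l_1\le2(\pi-\vartheta)$.

**Lemma 2.** *On $\mathbb S^2$, $|f_\beta|=kl_0l_1/\rho$, and the field $f_\beta(\xi)\times\xi$ is tangent to every circle through $\mathbf e_3$ and $r$. Suppose that $\xi(t)\in\mathbb S^2$ satisfies*

$$
\dot\xi=\alpha(t)f_\beta(\xi)\times\xi+P(t),
$$

*where $\alpha$ is scalar and $\beta$ may be a continuously differentiable function of time. Then, almost everywhere,*

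$$
\dot\vartheta\le-k\alpha\sin\vartheta+\frac4\rho\big(|P|+|\dot r|\big). \tag{10}
$$

*Proof.* Put $q=l_1^2\mathbf e_3-l_0^2r$. For unit $\xi$,

$$
\xi^\top q=l_1^2-l_0^2,\qquad|q|^2=(l_1^2-l_0^2)^2+\rho^2l_0^2l_1^2 .
$$

Hence $|\xi\times q|=\rho l_0l_1$, which gives $|f_\beta|$. Moreover,

$$
f_\beta(\xi)\times\xi=\frac k{\rho^2}\big(q-(\xi^\top q)\xi\big)=\frac k{\rho^2}\big(l_1^2(\mathbf e_3-\xi)-l_0^2(r-\xi)\big).
$$

This vector is parallel to the plane through $\xi$, $\mathbf e_3$ and $r$, which proves the tangency.

Along this field, the derivative of $\log(l_0/l_1)=\log\tan(\vartheta/2)$ is

$$
-\frac{q^\top(f_\beta(\xi)\times\xi)}{l_0^2l_1^2}=-k.
$$

This gives the first term of (10). The gradients of $\vartheta$ with respect to $\xi$ and $r$ have norm at most

$$
\frac{2(l_0+l_1)}{l_0^2+l_1^2}\le\frac4{l_0+l_1}\le\frac4\rho,
$$

which gives the second term. At times when $\xi\in\{\mathbf e_3,r\}$, the locally absolutely continuous function $\vartheta$ is extremal. Its derivative is then zero if it exists, and (10) still holds. ∎

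### 5.2 Robust Global Convergence

The design applies the flow of Lemma 2 to a rotated copy of $\eta_e$. The height $s$ records whether this copy is near the sink or the source. The rotation depends on $s$ in such a way that both correspond to a correct estimate. Its axis $\mathbf e_1$ is fixed in the estimated frame, and this is where the unobservable heading enters.

**Theorem 3.** *Choose $k,\kappa>0$ and $\beta\in(0,\pi]$. Define*

$$
\gamma(s)=\frac{2\beta s^2}{1+s^2},\qquad \mu=R_1(-\gamma(s))\,m,\qquad F=\frac{f_\beta}{\sqrt{1+|f_\beta|^2/\kappa^2}},
$$

*and use (3) and (6) with*

$$
\tau=k\big(\phi(\mu)-s\big),\qquad\omega=R_1(\gamma(s))F(\mu)+\gamma'(s)\,\tau\,\mathbf e_1 . \tag{11}
$$

*This is an analytic minimal observer with $|\omega|\le\kappa+3k\beta$, and it has the following properties.*

1. *There are $C,\lambda>0$, depending only on $n$, $g$ and the gains, such that every solution, for every motion and noise signal, has a time $t_*\in[0,\infty]$ for which*
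$$
\varepsilon(t)\le C\Big[\big(1+\varepsilon(0)+|s(0)|\big)e^{-\lambda t}+e^{-\lambda|t-t_*|}+\sup d\Big],\qquad t\ge0. \tag{12}
$$
*The middle term is zero if $t_*=\infty$. Moreover, $\limsup_{t\to\infty}\varepsilon\le C\limsup_{t\to\infty}d$ from every initial estimate.*
2. *Along every noise-free solution, $\varepsilon$ tends to zero exponentially and the frame converges. In particular, (G) and (F) hold.*
3. *The noise-free dynamics of $(W,\eta_e,s)$ have exactly two equilibria, $(0,\mathbf e_3,0)$ and $(0,\mathbf e_3,1)$. The second is unstable. The first is locally exponentially stable and is the limit for almost every initial estimate. The linearised dynamics of $(W,\eta_e)$ there are those of [1] with $k_R=kk_v/g$.*
4. *Let $\bar\omega,L>0$, $\theta_0\in(0,\pi)$ and $T>2(\pi-\theta_0)/\bar\omega$. The gains can be chosen so that $|\omega|\le\bar\omega$, and $J(\theta_0)\le T$ for every noise-free solution with $|w(0)|+\sum_i|z_i(0)|\le L$.*

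By item 1 of Theorem 2, no minimal observer satisfies (12) without the pulse at $t_*$, and the threshold in item 4 cannot be lowered.

*Proof.* All the defining functions are analytic. Since $0\le\phi\le1$, Lemma 1 gives forward completeness. Also,

$$
|\gamma'\tau|\le4k\beta\,\frac{|s|+s^2}{(1+s^2)^2}\le3k\beta,
$$

which bounds $\omega$.

Put $\xi=R_1(-\gamma(s))\eta_e$ and $\delta=|m-\eta_e|=|\mu-\xi|$. The last term of $\omega$ in (11) cancels the derivative of the rotation, so $\dot\xi=F(\mu)\times\xi+O(d)$. The functions $F$ and $\phi$ are smooth and bounded, and $\xi$ lies on the compact sphere. Therefore

$$
\dot\xi=F(\xi)\times\xi+P,\qquad|P|\le C_0\min(1,\delta)+d,\qquad|\phi(\mu)-\phi(\xi)|\le C_0\delta, \tag{13}
$$

where $C_0$ depends only on $k,\kappa,\beta$. Lemma 2 then gives

$$
\dot\vartheta\le-k_0\sin\vartheta+\frac4\rho|P|,\qquad k_0=k\min_{\mathbb S^2}\big(1+|f_\beta|^2/\kappa^2\big)^{-1/2}>0. \tag{14}
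$$

**Proof of item 1):** We may assume that $D=\sup d$ is finite. Set

$$
\lambda=\min(\lambda_0,k_0/\pi),\qquad M=1+\varepsilon(0)+|s(0)|,\qquad H_0(t)=Me^{-\lambda t}+D.
$$

By Lemma 1, (13) and (14), there is a constant $C_1>0$ such that

$$
\dot\vartheta\le-2\lambda\min(\vartheta,\pi-\vartheta)+C_1H_0 . \tag{15}
$$

For a time $t_*$ to be chosen, define

$$
H(t)=H_0(t)+e^{-\lambda|t-t_*|},\qquad
(\xi_*,s_*)=\begin{cases}(r,1),&t<t_*,\\(\mathbf e_3,0),&t\ge t_*.\end{cases}
$$

Both $H_0$ and $H$ satisfy $H(t')\le e^{\lambda(t-t')}H(t)$ for $t'\le t$. We claim that $t_*$ can be chosen so that

$$
|\xi-\xi_*|\le CH. \tag{16}
$$

If $C_1D\ge\lambda$, this follows from $|\xi-\xi_*|\le2$, with $t_*=\infty$. Otherwise, let $t_0\geq0$ be the first time at which $C_1Me^{-\lambda t}\le\lambda$. For $t<t_0$, the claim holds for the same reason.

For $t\ge t_0$ we have $C_1H_0\le2\lambda<\pi\lambda$. By (15), $\vartheta$ cannot then cross $\pi/2$ upwards. Let

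$$
t_*=\inf\{t\ge t_0:\vartheta(t)\le\pi/2\},
$$

with $\inf\emptyset=\infty$. For $t\ge t_*$, integrating (15) forwards gives

$$
\vartheta(t)\le\frac\pi2e^{-2\lambda(t-t_*)}+\frac{C_1}\lambda H_0(t).
$$

On $[t_0,t_*)$, the function $\psi=\pi-\vartheta$ satisfies $\psi<\pi/2$ and $\dot\psi\ge2\lambda\psi-C_1H_0$. Integrate from $t$ to $t_1<t_*$, use the monotonicity of $H_0$, and let $t_1\to t_*$. The result is

$$
\psi(t)\le\frac\pi2e^{-2\lambda(t_*-t)}+\frac{C_1}{2\lambda}H_0(t).
$$

Since $l_0\le2\vartheta$ and $l_1\le2\psi$, this proves (16).

Now $\phi(\xi_*)=s_*$, so (13) and (16) give $\dot s=-k(s-s_*)+O(H)$. The function $s_*$ has at most one jump, of size one, at $t_*$. Since $k\ge2\lambda$, variation of constants yields

$$
|s-s_*|\le CH. \tag{17}
$$

Because $\gamma(0)=0$ and $\gamma(1)=\beta$, we have

$$
R_1(\gamma(s_*))\,\xi_*=\mathbf e_3\qquad\text{both before and after }t_* .
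$$

As $\eta_e=R_1(\gamma(s))\xi$ and $\gamma$ is Lipschitz, (16) and (17) give $|\eta_e-\mathbf e_3|\le CH$. Together with $\varepsilon\le C(|W|+|\eta_e-\mathbf e_3|)$ and Lemma 1, this proves (12).

Applying (12) from an arbitrary initial time $t_1$ gives $\limsup\varepsilon\le C\sup_{t\ge t_1}d$. The last assertion follows as $t_1\to\infty$.

**Proof of item 2):** When $D=0$, $H(t)$ is bounded by a solution-dependent multiple of $e^{-\lambda t}$. Since $F(\xi_*)=0$ and $\phi(\xi_*)=s_*$, equations (16) and (17) show that $\omega$ and $\tau$ are $O(H)$. Thus $\dot Q=\omega^\times Q$ and $\dot{\hat p}_c=\tau\mathbf e_3$ are integrable.

**Proof of item 3):** By (7), (8) and (11), the noise-free system for $(W,\xi,s)$ is autonomous and smooth. By Lemma 1, (16) and (17), each solution converges to $(0,\mathbf e_3,0)$ or to $(0,r,1)$. These are the stated equilibria, written in terms of $\xi$, and there can be no others.

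At both points the linearisation is block triangular. The $W$ block is Hurwitz and the $s$ block is $-k$. To first order, $F(\xi)=k\,\xi\times\mathbf e_3$ near $\mathbf e_3$ and $F(\xi)=-k\,\xi\times r$ near $r$. The $\xi$ block is therefore $-kI_2$ at the first point and $kI_2$ at the second.

The second point is hyperbolic, and its stable manifold has codimension two. The corresponding initial estimates form a null set, since $\hat X\mapsto(W,\xi,s)$ is a submersion. At the first point, $\gamma$ and $\gamma'\tau$ vanish to second order. Hence $\omega=k\,m\times\mathbf e_3$ to first order, as in [1].

**Proof of item 4):** Take $k=1$, $\kappa=\bar\omega-3\beta$ and $\theta_1=\theta_0-3\beta$, with $\beta$ so small that $\kappa>0$ and $\theta_1>\beta$. Then $|\omega|\le\bar\omega$. Let $\mathcal C$ be the set of unit vectors at angle at least $\theta_1$ from $\mathbf e_3$. It contains neither $\mathbf e_3$ nor $r$.

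Consider first the unperturbed equation $\dot\xi=F(\xi)\times\xi$. By Lemma 2, a nonconstant orbit runs once along an arc of a circle through $\mathbf e_3$. This circle has length at most $2\pi$. If it meets $\mathcal C$, then two arcs adjacent to $\mathbf e_3$, each of length at least $\theta_1$, lie outside $\mathcal C$. The orbit's length in $\mathcal C$ is thus at most $2(\pi-\theta_1)$.

As $\beta\to0$, $|f_\beta|=l_0l_1/\rho$ tends to infinity uniformly on $\mathcal C$, so the speed $|F|$ tends to $\bar\omega$ there. Fix $\beta$ so that every unperturbed orbit spends time at most $T$ in $\mathcal C$.

Next take $k_p=nk_x=\Lambda$ and $nk_v=\Lambda^2$, with $\Lambda\ge2$. The initial values $W(0)$ under consideration are bounded independently of $\Lambda$. By (7), the mean of the vectors $U^\top\bar z_i$ solves $(\mathrm d/\mathrm dt+\Lambda)^2\bar z=0$, with $\bar z(0)=O(1)$ and $\dot{\bar z}(0)=O(\Lambda)$. Equation (8) gives

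$$
\delta(t)\le C\Lambda^2(1+\Lambda t)e^{-\Lambda t},
$$

with $C$ independent of $\Lambda$. By (13), $\int_0^\infty|P|\,\mathrm dt=O(\Lambda^{-1}\log\Lambda)$, uniformly over these solutions.

Choose $\psi_0>0$ such that $\vartheta\in[2\psi_0,\pi-2\psi_0]$ on $\mathcal C$. Take $\Lambda$ so large that $(4/\rho)\int|P|\le\psi_0$. By (14), $\vartheta$ increases by at most $\psi_0$ over any interval. Between two visits to $\mathcal C$ it therefore remains in $[\psi_0,\pi-\psi_0]$. Integrating (14) shows that all visits occur within time $\pi/(k_0\sin\psi_0)$ of the first.

The length of this interval is independent of $\Lambda$. For large $\Lambda$, Gronwall's inequality keeps $\xi$ within angle $\beta$ of the unperturbed orbit through its first point in $\mathcal C$, throughout the interval. The angle between $\xi$ and $\eta_e$ is at most $|\gamma|\le2\beta$. Whenever $\theta>\theta_0$, both $\xi$ and that unperturbed orbit therefore lie in $\mathcal C$. Hence $J(\theta_0)\le T$. ∎

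A correct estimate with $s\notin\{0,1\}$ can be disturbed temporarily by (11). One can always translate the initial estimate so that $s(0)=0$, without changing $\pi(\hat X)$.

### 5.3 Global Convergence with Stability

It remains to realise the pair (G) and (S). For this purpose we use the height to move the source towards the sink.

**Theorem 4.** *Use (3) and (6) with $k>0$ and*

$$
\beta(s)=\frac\pi{\sqrt{1+s^2}},\qquad\omega=f_{\beta(s)}(m),\qquad\tau=\frac{|m-\mathbf e_3|^2}{1+|m-\mathbf e_3|^2}.
$$

*This is an analytic minimal observer, and without noise it has the following properties.*

1. *Property (G) holds.*
2. *Every correct estimate has a neighbourhood from which $\varepsilon(t)\le C\varepsilon(0)e^{-\lambda t}$ for some $C,\lambda>0$. In particular, (S) holds.*

*Proof.* **Proof of item 1):** Since $0\le\tau\le1$, the height is nondecreasing and grows at most linearly. By Lemma 1, solutions exist for all time, and $W$ and $\delta=|m-\eta_e|$ decay exponentially. It suffices to show that $\eta_e\to\mathbf e_3$.

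If $s$ is bounded, then $\omega$ and $\dot m$ are bounded and $\tau$ is integrable. Barbalat's lemma gives $m\to\mathbf e_3$.

If $s\to\infty$, apply Lemma 2 with $\xi=\eta_e$ and $\alpha=1$. Since $m$ is bounded, $|P|\le C\rho^{-2}\delta$. The bound $\rho\ge2/\sqrt{1+s^2}$ shows that $\rho^{-3}$ grows at most polynomially in time, so $|P|/\rho\to0$. Also,

$$
\frac{|\dot r|}\rho\le\frac{|\beta'(s)|}\rho\le\frac\pi{2\sqrt{1+s^2}}\to0 .
$$

Thus $\dot\vartheta\le-k\sin\vartheta+o(1)$. For each $\psi_0\in(0,\pi/2)$, eventually $\dot\vartheta\le-\frac k2\sin\psi_0$ whenever $\vartheta\in[\psi_0,\pi-\psi_0]$. So $\vartheta$ eventually remains outside the interior of this interval. The distance from $\eta_e$ to $\{\mathbf e_3,r\}$ therefore tends to zero. Since $r\to\mathbf e_3$, the claim follows.

**Proof of item 2):** For every fixed $s$, the linearisation in $(W,\eta_e)$ at $(0,\mathbf e_3)$ is the Hurwitz system found in Theorem 3. Fix a height $s_0$. While $|s-s_0|\le1$, the nonlinear remainder is uniformly quadratic. A quadratic Lyapunov function then gives the claimed decay for small $\varepsilon(0)$. Since $\tau=O(\varepsilon^2)$, the height changes by $O(\varepsilon(0)^2)$ during this time. Solutions that start sufficiently close therefore never leave $|s-s_0|\le1$. ∎

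The neighbourhood in item 2 depends on the height, and no global robustness is claimed for this observer. By Theorem 2, its frame fails to converge along some solutions.

## 6 Example

The comparison with [1] can be made in closed form, for any motion and without noise. Take the parameters of the simulation in [1], namely $n=5$, $k_v=2$, $k_x=1$, $k_p=4$ and $k_R=2$. With $g=9.81$, these give $k=9.81$. In Theorem 3, take $\beta=\pi$ and any $\kappa>0$.

Start from $\eta_e=-\mathbf e_3$, $W=0$ and $s=0$. The observer of [1] stays upside down forever, with a velocity error of $2c_v\approx17.7$ m/s. Under (11), $W$ remains zero and $\xi$ remains at $r=-\mathbf e_3$, while

$$
s(t)=1-e^{-kt},\qquad\theta(t)=\pi\,\frac{1-s(t)^2}{1+s(t)^2}.
$$

The tilt error decreases monotonically and is below one degree after $0.54$ s.

Now start instead at a small angle $\psi_0$ from $-\mathbf e_3$, again with $W=0$ and $s=0$. The observer of [1] has $\theta>\pi/2$ for a time $k^{-1}\log\cot(\psi_0/2)$, which is unbounded as $\psi_0\to0$. Observer (11) first approaches a correct estimate as above. It leaves that estimate once, near $t_*=k^{-1}\log(1/\psi_0)+O(1)$, and then converges. By (12), its total time above any fixed error tolerance is bounded independently of $\psi_0$.

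## 7 Conclusion

For time-invariant, locally Lipschitz minimal observers that descend to the base space, the exceptional initial conditions of [1] cannot be removed. The reason is the nonzero Euler characteristic of the sphere. The total space has Euler characteristic zero, and it carries an analytic observer that converges from every initial estimate, with a linear asymptotic noise gain on bounded motions. The heading and height of the map carry no information about the robot, yet they make this improvement possible without additional states. What cannot be removed is a transient that may occur arbitrarily late. Without noise and for bounded initial translation errors, its optimal worst-case duration under a rate limit is twice the time needed to correct an upside-down estimate.
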